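# A Short Proof of the Regret Bound for Posterior Sampling under Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling reinforcement learning (PSRL) is usually run with an approximate posterior. Wang, Chen and Murphy bound its Bayesian regret by a term involving the entropy of the optimal policy, plus a term involving the inference error. Their proof, like its bandit predecessor, tracks the mutual information gained in each episode. We give a two-step proof that needs no mutual information, chain rule or Hellinger distance. A scalar inequality isolates the inference error, and a union bound over candidate optimal policies produces the entropy. The proof is self-contained, keeps the original hypotheses and problem-dependent constant, and improves both numerical constants.

## 1. Introduction

PSRL explores by playing each policy with the posterior probability that it is optimal (Strens, 2000; Osband et al., 2013). In practice, the exact posterior $p_k$ at episode $k$ is replaced by an approximation $q_k$. Wang et al. (2023, Theorem 1) quantify the cost of this replacement. Over $K$ episodes of length $H$, with rewards in $[0,R_{\max}]$, their bound is

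$$
\mathrm{BayesianRegret}(K)\le \sqrt{CK(HR_{\max})^2\,\mathbb H(\pi^\star)}+2HR_{\max}\sum_{k=1}^K\sqrt{\mathbb E\,\mathbf d_{\rm KL}(q_k\|p_k)}. \tag{1}
$$

Here $\mathbb H(\pi^\star)$ is the prior entropy of the optimal policy, and $C$ is the constant recalled in Section 2.

The simplest earlier argument we know for a bound of this form is that of Qin et al. (2022) for linear bandits, and the proof of (1) has the same structure. Both convert squared differences of conditional means into KL divergences, assemble these into mutual informations, and sum them by the chain rule. The conversion is an imported lemma whose standard proof is an exponential moment estimate. Our observation is that this estimate can be applied once to the entire run. It then yields the entropy directly, and the intermediate quantities are not needed.

The contributions of this paper are:

1. We prove (1) from Hoeffding's lemma, Jensen's inequality and Cauchy–Schwarz (Section 3).
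2. The same proof reduces the two terms by factors of $\sqrt2$ and $2\sqrt2$, and allows the inference error to be measured in total variation (Theorem 1).

## 2. Preliminaries and Background

**Notation.** An MDP $\mathcal M$ is drawn from a prior. Its horizon is $H$ and its rewards lie in $[0,R_{\max}]$. We use $a,b$ for policies. Let $V(a)$ be the expected episodic return of $a$ in $\mathcal M$, averaged over the initial state. The optimal policy $\pi^\star$ is a function of $\mathcal M$, with law $p$ and Shannon entropy $\mathbb H(\pi^\star)=-\mathbb E\log p(\pi^\star)$. Logarithms are natural. We write $x_+=\max(x,0)$ and $\mathbf d_{\rm TV}(q,p)=\sum_a(p(a)-q(a))_+$.

**PSRL under approximate inference.** Let $\mathcal D_k$ record the policies, states, actions and rewards before episode $k$, and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal D_k]$. The exact posterior is $p_k(b)=\mathbb P(\pi^\star=b\mid\mathcal D_k)$. The agent draws $\pi^k$ from an arbitrary distribution $q_k$ determined by $\mathcal D_k$, independently of $\mathcal M$ given $\mathcal D_k$. It then observes an episode whose total reward $Y_k\in[0,HR_{\max}]$ satisfies

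$$
\mathbb E_k[Y_k\mid \pi^k,\mathcal M]=V(\pi^k). \tag{2}
$$

The quantity to be bounded is

$$
\mathrm{BayesianRegret}(K)=\mathbb E\sum_{k=1}^K\big(V(\pi^\star)-V(\pi^k)\big).
$$

We take $\mathbb H(\pi^\star)$ finite and the policy set $\Pi$ countable. This loses nothing, since (1) is vacuous unless the entropy and the expected divergences are finite. In that case $p$ is carried by a countable set, which almost surely carries every $p_k$ and hence every $q_k$. Appendix A.1 gives a version for continuous priors.

**The constant $C$.** Define

$$
v_k(a)=\mathbb E_k[V(a)],\qquad v_k(a|b)=\mathbb E_k[V(a)\mid\pi^\star=b],\qquad w_k(a,b)=v_k(a|b)-v_k(a),
$$

with $v_k(a|b)=v_k(a)$ when $p_k(b)=0$. Let $g_k$ be the matrix with entries

$$
g_k(a,b)=\sqrt{q_k(a)p_k(b)}\;w_k(a,b).
$$

As in equation 70 of Wang et al. (2023), $C$ is the supremum of the ratios $(\operatorname{tr}g_k)^2/\|g_k\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm and $0/0=0$. Thus, almost surely,

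$$
\operatorname{tr}g_k\le\sqrt C\,\|g_k\|_F\qquad\text{for all }k. \tag{3}
$$

Given $\mathcal D_k$, the policy $\pi^k$ is independent of $(\mathcal M,\pi^\star)$. Averaging (2), and using that $(\pi^k,\pi^\star)$ has conditional law $q_k\otimes p_k$, we get

$$
\mathbb E_k[Y_k\mid\pi^k]=v_k(\pi^k),\qquad
\mathbb E_k[Y_k\mid\pi^k,\pi^\star]=v_k(\pi^k|\pi^\star),\qquad
\mathbb E_k[w_k(\pi^k,\pi^\star)^2]=\|g_k\|_F^2. \tag{4}
$$

## 3. Theoretical Analysis

**Theorem 1.** *Every sequence of approximate posteriors $q_1,\dots,q_K$ satisfies*

$$
\mathrm{BayesianRegret}(K)\le HR_{\max}\left(\sqrt{\tfrac12CK\,\mathbb H(\pi^\star)}+\sum_{k=1}^K\mathbb E\,\mathbf d_{\rm TV}(q_k,p_k)\right). \tag{5}
$$

*The $k$-th summand is at most $\sqrt{\tfrac12\mathbb E\,\mathbf d_{\rm KL}(q_k\|p_k)}$. In particular, (1) holds.*

Since $C$ is unchanged, the known estimate for it still applies (Russo & Van Roy, 2016; Wang et al., 2023).

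**Remark 1.** *If $\Pi$ is finite and $V(a)=\phi(a)^\top\theta$, with fixed features $\phi(a)$ and a parameter $\theta=\theta(\mathcal M)\in\mathbb R^d$, then $C\le\min\{d,|\Pi|\}$.*

### 3.1. Proof of Theorem 1

Rescaling the rewards does not change $C$, so assume $HR_{\max}=1$.

**Step 1: A scalar inequality.** For $\alpha,\beta\ge0$ and $x,y\in[0,1]$,

$$
\alpha x-\beta y-\sqrt{\alpha\beta}\,(x-y)=(\alpha-\sqrt{\alpha\beta})\,x+(\sqrt{\alpha\beta}-\beta)\,y\le(\alpha-\beta)_+,
$$

because the two coefficients are both nonnegative or both nonpositive, and they sum to $\alpha-\beta$. Applying this to each policy gives

$$
\mathbb E_k\big[V(\pi^\star)-V(\pi^k)\big]=\sum_a\big[p_k(a)v_k(a|a)-q_k(a)v_k(a)\big]\le\operatorname{tr}g_k+\mathbf d_{\rm TV}(q_k,p_k). \tag{6}
$$

**Step 2: A union bound.** Give each candidate $b$ for the optimal policy the score

$$
S(b)=\sum_{k=1}^K\Big[4w_k(\pi^k,b)\big(Y_k-v_k(\pi^k)\big)-2w_k(\pi^k,b)^2\Big].
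$$

Note that $|S(b)|\le6K$.

Fix $b$. Given $(\mathcal D_k,\pi^k)$, the first $k-1$ summands and $w_k(\pi^k,b)$ are constants, while $Y_k\in[0,1]$ has mean $v_k(\pi^k)$. Applying Hoeffding's lemma (Lemma 1(a) below) for $k=K,\dots,1$ therefore gives $\mathbb E\,e^{S(b)}\le1$.

At $b=\pi^\star$, condition on $(\mathcal D_k,\pi^k,\pi^\star)$ instead. By (4), $Y_k-v_k(\pi^k)$ now has mean $w_k(\pi^k,\pi^\star)$, so the $k$-th summand has mean $2w_k(\pi^k,\pi^\star)^2$. Hence

$$
\begin{aligned}
2\sum_{k=1}^K\mathbb E\|g_k\|_F^2=\mathbb E\,S(\pi^\star)
&=\mathbb H(\pi^\star)+\mathbb E\log\big(p(\pi^\star)e^{S(\pi^\star)}\big)\\
&\le\mathbb H(\pi^\star)+\log\sum_b p(b)\,\mathbb E\,e^{S(b)}\ \le\ \mathbb H(\pi^\star).
\end{aligned} \tag{7}
$$

The first inequality bounds the term $b=\pi^\star$ by the sum over all $b$ and then applies Jensen's inequality.

**Conclusion.** By (3), Cauchy–Schwarz and (7),

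$$
\mathbb E\sum_{k=1}^K\operatorname{tr}g_k\le\Big(CK\sum_{k=1}^K\mathbb E\|g_k\|_F^2\Big)^{1/2}\le\sqrt{\tfrac12CK\,\mathbb H(\pi^\star)}. \tag{8}
$$

Summing (6) and taking expectations proves (5). The bound on each summand follows from Pinsker's inequality (Lemma 1(b)) and concavity of the square root. $\square$

### 3.2. Proof of Remark 1

The vector $V$ lies in the span of the $d$ coordinate functions of $\phi$. So do its conditional expectations, and hence every column of $w_k$. Therefore $\operatorname{rank}g_k\le\min\{d,|\Pi|\}$. If $P$ is the orthogonal projection onto the column space of $g_k$, then

$$
|\operatorname{tr}g_k|=|\operatorname{tr}(Pg_k)|\le\|P\|_F\|g_k\|_F=\sqrt{\operatorname{rank}g_k}\;\|g_k\|_F.\qquad\square
$$

### 3.3. Technical Lemma

We include proofs of the two textbook inequalities used above.

**Lemma 1.** *(a) (Hoeffding, 1963.) If $Y\in[0,1]$ and $w\in\mathbb R$, then $\mathbb E\exp\big(4w(Y-\mathbb EY)-2w^2\big)\le1$.*

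*(b) (Pinsker's inequality.) Any distributions $q,p$ satisfy $2\,\mathbf d_{\rm TV}(q,p)^2\le\mathbf d_{\rm KL}(q\|p)$.*

*Proof.* (a) Let $\psi(\lambda)=\log\mathbb E\,e^{\lambda(Y-\mathbb EY)}$, so that $\psi(0)=\psi'(0)=0$. The second derivative $\psi''(\lambda)$ is the variance of $Y$ under the law tilted by $e^{\lambda Y}$. It is at most $1/4$ because $|Y-\frac12|\le\frac12$. Thus $\psi(4w)\le2w^2$.

(b) Assume the divergence is finite. Put $A=\{q>p\}$, $t=q(A)-p(A)=\mathbf d_{\rm TV}(q,p)$ and $f=4t(\mathbf 1_A-p(A))-2t^2$. By Jensen's inequality and (a),

$$
2t^2-\mathbf d_{\rm KL}(q\|p)=\mathbb E_q\log(pe^f/q)\le\log\mathbb E_p\,e^f\le0.\qquad\square
$$

## 4. Related Works

**Information-theoretic regret bounds.** The entropy bound for exact Thompson sampling, and the comparison of a trace with a Frobenius norm, are due to Russo & Van Roy (2016). The closest work to ours is Qin et al. (2022, Theorem 2). They use the weights $\sqrt{q_k(a)p_k(b)}$ and split the regret into $\operatorname{tr}g_k$ and a remainder. We keep this split, which the definition of $C$ calls for, and replace the estimates of both parts.

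| Task | Qin et al. (2022); Wang et al. (2023) | This paper |
|---|---|---|
| Bound the remainder | Cauchy–Schwarz on two sums, second moments, Hellinger distance, comparison with KL | A sign check, then Pinsker |
| Control $\lVert g_k\rVert_F^2$ | Conditional laws for each pair of policies, an imported mean-versus-KL lemma, mutual information identities | Hoeffding's lemma |
| Sum over episodes | Chain rule for mutual information | One term is at most the sum |

Step 2 uses only the two ingredients of the imported lemma's own proof, namely an exponential moment bound and Jensen's inequality. Step 1 uses the bounded rewards assumed in (1), so it does not cover the Gaussian rewards of Qin et al.

**Exponential moments and mixtures.** The devices in Step 2 are classical. Keeping one term of a prior mixture to bound cumulative squared prediction error goes back to Solomonoff (1978), and the Jensen step is the easy half of the Donsker–Varadhan formula. Exponentiated differences of squared losses, of which $e^{S(b)}$ is an instance, appear in online regression (Vovk, 2001), least-squares confidence sets (Russo & Van Roy, 2014) and Feel-Good Thompson sampling (Zhang, 2022).

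Neu et al. (2022) use a mixture of likelihoods in a short analysis of exact Thompson sampling. Their argument passes through mutual information and gives the entropy of the model parameter, which can be infinite when $\mathbb H(\pi^\star)$ is finite. Our scores are indexed by the optimal policy and centered at the posterior predictive mean. This choice gives $\mathbb H(\pi^\star)$ without using a likelihood.

**Approximate inference.** Phan et al. (2019) show that a small constant inference error can cause linear regret. More recently, Valdettaro et al. (2026) give information-theoretic bounds for particular approximate samplers based on imagined rewards. Theorem 1 concerns arbitrary $q_k$.

## 5. Summary and Future Works

The regret bound of Wang et al. follows, with smaller constants, from the two inequalities (6) and (7). The coefficient of the total variation term in (5) is optimal: a known MDP with two policies of values $HR_{\max}$ and $0$ gives equality for every choice of $q_k$. Our argument does not estimate the inference error of any particular method. Doing so for deep ensembles remains a natural next step.

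## A. Extended Discussions

The proof of Theorem 1 does not depend on this appendix.

### A.1. Continuous priors and history-dependent $C$

**Continuous priors.** Let policies, models and histories take values in standard Borel spaces, and choose jointly measurable $[0,1]$-valued versions of $v_k(a)$ and $v_k(a|b)$. Read $p_k$ and $q_k$ as densities with respect to a common dominating measure, and read sums over policies as integrals. Only the last part of (7) changes.

Suppose the mutual information $I=\mathbb I(\pi^\star;\mathcal D_{K+1})$ is finite. Let $L$ be the density of the joint law of $(\pi^\star,\mathcal D_{K+1})$ with respect to the product of its marginals, so that $I=\mathbb E\log L$. Then

$$
\mathbb E\,S(\pi^\star)-I=\mathbb E\log\frac{e^{S(\pi^\star)}}{L}\le\log\int\mathbb E\,e^{S(b)}\,p(db)\le0.
$$

Thus (5) holds with $I$ in place of $\mathbb H(\pi^\star)$.

**History-dependent $C$.** We treated $C$ as a constant, taking the supremum over both episodes and histories. If the supremum is taken over episodes only, $C$ is random. Cauchy–Schwarz in (8) then gives (5) with $\mathbb E[C]$ in place of $C$.

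### A.2. Why the score uses observed returns

Equations 78–79 of Wang et al. (2023) bound by $\mathbb H(\pi^\star)$ the sum of the conditional mutual informations between $\pi^\star$ and $(\pi^k,V(\pi^k))$. The value $V(\pi^k)$ is not part of the history, so the chain rule does not apply, and this intermediate bound can fail.

For an example, take two equally likely MDPs and two policies. In MDP $i$, policy $i$ reaches a rewarding terminal state with probability $2/3$, and the other policy does so with probability $1/3$. Only success or failure is observed. The value of either policy determines $\pi^\star$, so the $k$-th mutual information equals the entropy of $p_k$. The first term is already $\log2=\mathbb H(\pi^\star)$, and the second is positive.

Using the observed return $Y_k$, as Qin et al. do for bandits and as our score does, avoids this problem. The statement (1) is unaffected.
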